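# THE RATIO OF GAIN TO RISK AS A RULE FOR GOLD MINING

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the rule which always selects the operation with the largest ratio of expected gain to probability of breakdown, in gold-mining processes where one operation may work several mines. In the discrete process, with a nondecreasing concave utility vanishing at 0, the rule secures at least a fraction $\kappa$ of the optimum. Here $\kappa$ is determined by a differential equation and lies between $2/3$ and $7/10$; numerically it is about $0.674$. When the number of mines is unrestricted, $\kappa$ is best possible for this rule and, unless P = NP, for every deterministic polynomial-time rule. In the continuous process, if the rule is optimal for one smooth utility with positive derivative, it is optimal for all nondecreasing utilities. Provided that additional depletion always costs additional risk, this occurs for all initial amounts exactly when the risk is the Lovász extension of a submodular function.

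## §1. Introduction.

This paper concerns the equation

$$f(x)=\operatorname*{Max}_k\; p_k\,E\big[\,r_k\cdot x+f(x-r_kx)\,\big],\qquad x=(x_1,\dots,x_n)\ge 0, \tag{1.1}$$

and one rule for making the choice that it calls for. Products of vectors written without a dot are taken componentwise.

There are $n$ mines, the $i$-th holding an amount $x_i$, and a machine which can be used in finitely many ways. If choice $k$ is made, then with probability $1-p_k$ the machine breaks down, nothing more is obtained, and the process ends. With probability $p_k$, where $0<p_k<1$, the machine survives and removes the fraction $r_{ki}$ of what is left in each mine $i$. The vector $r_k\in[0,1]^n$ is drawn afresh at each use from a distribution depending on $k$.

Bellman and Lehman [1] solved the case in which each mine has one choice of its own, acting on that mine alone. There it is optimal to maximize the expected gain of the next operation divided by its probability of breakdown. We call this the *ratio rule*; it is a forerunner of the index of Gittins [3]. Their closing remarks explain that the rule fails once a choice acts on two mines, both in an example of Karlin and Shapiro [2] and in their own continuous three-choice problem.

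We ask what remains of the rule after these counter-examples. How much can it lose? Can a different practicable rule lose less? What distinguishes the cases in which it loses nothing?

For the discrete process we answer the first two questions. For every nondecreasing concave utility vanishing at 0, the rule obtains at least $\kappa\approx0.674$ times the optimum (Theorem 1). With no restriction on the number of mines, this constant is exact (Theorem 2), and no deterministic polynomial-time rule has a better one unless P = NP (Theorem 3).

We answer the third question for the continuous process. Bellman and Lehman found that their two-choice solution is the same for all increasing utilities. We show that this is a consequence of the optimality of the ratio rule, for any number of mines and choices (Theorem 4). Assuming that no mine can be depleted further without further risk, we then find all systems in which the rule is optimal from every initial position (Theorem 5).

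The closest earlier work on the first two questions concerns submodular maximization. When the $p_k$ are equal, the bounds of Nemhauser, Wolsey and Fisher [4] and of Golovin and Krause [5], averaged over the lifetime of the machine, give $1-1/e=0.632\ldots$. That constant is also obtained for related problems with random horizons in [6] and [7]. We know of no earlier determination of the exact constant for a geometric horizon. Lemma 3 below adapts the basic inequality of [4]. The use of blocks of different richness in §6 follows Feige, Lovász and Tetali [8], and the passage to set cover in §7 follows Feige [9] and Guha and Khuller [10].

As for the third question, plans which are optimal for all deadlines at once are classical in search theory when costs are additive [12]. The construction in §10 uses Fujishige's decomposition [13], which is applied to discrete search in [15]. Schoot Uiterkamp [16] characterizes submodular polyhedra by a different kind of simultaneous optimality, in which the feasible set is fixed and the objective varies.

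## §2. Mathematical Formulation.

Fix $x$, and describe the state by the vector $z\in[0,1]^n$ of the fractions still in the mines. The initial state is $\mathbf 1=(1,\dots,1)$. A successful use of choice $k$ replaces $z$ by $zc_k$, where $c_k=\mathbf 1-r_k$.

Let the utility $\phi$ be nondecreasing and concave, with $\phi(0)=0$, and set

$$U(z)=\phi\Big(\sum_i x_i(1-z_i)\Big). \tag{2.1}$$

The *value* of a policy is the expectation of $U$ at the time of breakdown. Policies may be randomized and may depend on the whole past. We write $f$ for the supremum of their values; for $\phi(a)=a$ this is the solution of (1.1).

The ratios of gain to risk are

$$I_k(z)=\frac{p_k}{1-p_k}\,E\big[U(zc_k)-U(z)\big],\qquad I(z)=\operatorname*{Max}_k I_k(z). \tag{2.2}$$

The ratio rule makes any choice for which $I_k(z)=I(z)$. For two separate mines its boundary is the curve (10.8) of [1].

The function $U$ is nonincreasing, and for every $c\in[0,1]^n$,

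$$U(z'c)-U(z')\le U(zc)-U(z)\qquad\text{if } z'\le z. \tag{2.3}$$

Indeed, on the left a smaller amount of gold is added to a larger total. In particular $I_k(z')\le I_k(z)$.

It is convenient to measure time by accumulated risk. Given a policy, generate its choices $k_1,k_2,\dots$ and states $z_0=\mathbf 1,z_1,\dots$ as if the machine always survived. Put $T_0=0$ and $T_j=T_{j-1}+\log(1/p_{k_j})$, and define

$$\iota(t)=I_{k_j}(z_{j-1})\quad (T_{j-1}\le t<T_j),\qquad H(s)=E\int_0^s\iota(t)\,dt. \tag{2.4}$$

Given this run, the machine survives $j$ operations with probability $e^{-T_j}$. The value of the policy is therefore

$$E\sum_j e^{-T_j}\big(U(z_j)-U(z_{j-1})\big)
=E\sum_j\big(e^{-T_{j-1}}-e^{-T_j}\big)I_{k_j}(z_{j-1})
=\int_0^\infty e^{-s}H(s)\,ds. \tag{2.5}$$

## §3. The Constant $\kappa$.

**Lemma 1.** *The equation*

$$\delta'(s)=\delta-1+\frac{\delta}{s+\delta},\qquad 0\le s<\infty, \tag{3.1}$$

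*has exactly one solution with $0<\delta\le1$. The number*

$$\kappa=\frac1{1+\delta(0)} \tag{3.2}$$

*satisfies $2/3<\kappa<7/10$.*

**Proof:** For $M\ge1$, solve (3.1) backward from $\delta_M(M)=1$. The right side is positive at $\delta=1$, and negative at $\delta=1/2$ when $s>1/2$. It never exceeds $\delta$. Hence $1/2\le\delta_M\le1$ on $[1/2,M]$, and $\frac12e^{-1/2}\le\delta_M\le1$ on $[0,1/2]$. As $M$ increases, $\delta_M$ decreases to a solution of the required kind. The derivative of the right side with respect to $\delta$ is at least 1, so that distinct solutions separate exponentially. This gives uniqueness.

Put $v=s+\delta$. Then

$$v'=\frac{\delta(1+v)}{v}>0, \tag{3.3}$$

and we may regard $\delta$ as a function of $v\ge\delta(0)$. It satisfies $\delta\le v$, with equality at the initial point, and

$$\frac{d\delta}{dv}=R(v,\delta),\qquad R(v,\delta)=1-\frac{v}{\delta(1+v)}. \tag{3.4}$$

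Note that $R$ increases with $\delta$.

Let $\delta_1=1-1/d$, where $d=(7+6v)/5$. For $v\ge1/2$ we have $\delta_1\le v$ and $d\delta_1/dv<R(v,\delta_1)$. The last inequality reduces to $d\big((d-\frac52)^2+\frac{19}{20}\big)>\frac65$, which holds for $d\ge2$. If $\delta(0)\ge1/2$, then $\delta-\delta_1$ starts nonnegative and is strictly increasing. This is impossible, since $\delta\le1$ and $\delta_1\to1$.

Next let $\delta_2=1-1/d$, where now $d=v+4/3$. For $v\ge3/7$ we have $d\delta_2/dv>R(v,\delta_2)$, which reduces to $2d^2-4d+1>0$. If $\delta(0)\le3/7$, then at $v=3/7$ we have $\delta\le3/7<16/37=\delta_2$, and $\delta_2-\delta$ increases thereafter. Thus $\delta$ stays below a constant less than 1. By (3.4), $d\delta/dv$ is eventually below a negative constant, contrary to $\delta>0$.

Hence $3/7<\delta(0)<1/2$, as asserted. ∎

Numerical integration of (3.1) gives $\delta(0)\approx0.484$ and $\kappa\approx0.674$. No proof depends on these decimals.

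Now define

$$t(s)=\int_0^s\frac{\sigma\,d\sigma}{v(\sigma)}, \tag{3.5}$$

which increases from $0$ to $\infty$.

**Lemma 2.** *If $G$ has a bounded continuous derivative on $[0,\infty)$ and $G(0)=0$, then*

$$\int_0^\infty e^{-s}\big[G(t(s))+s\,G'(t(s))\big]ds=\frac1\kappa\int_0^\infty e^{-t}G(t)\,dt. \tag{3.6}$$

**Proof:** By (3.3), the derivative of $\log(1+v)$ is $\delta/v=1-t'$. Therefore $e^{-s}(1+v)=e^{-t(s)}/\kappa$. Integrate the first term of (3.6) by parts and use $s=vt'$. The left side becomes

$$\int_0^\infty e^{-s}(1+v)\,G'(t(s))\,t'(s)\,ds=\frac1\kappa\int_0^\infty e^{-t}G'(t)\,dt .$$

Another integration by parts completes the proof. ∎

## §4. A Bound on an Arbitrary Policy.

The next result compares a policy with a state which that policy need never visit.

**Lemma 3.** *For every policy, every state $z$, and every $s\ge0$,*

$$H(s)\le U(z)+s\,I(z). \tag{4.1}$$

**Proof:** For a variable state $\zeta$, put

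$$V(\zeta)=U(\zeta)+U(z)-U(\zeta z).$$

Then $V(\mathbf 1)=0$ and $V\le U(z)$. By (2.3), $V(\zeta c)\ge V(\zeta)$ for every $c$. Moreover,

$$I_k(\zeta)=I_k(\zeta z)+\frac{p_k}{1-p_k}E\big[V(\zeta c_k)-V(\zeta)\big]. \tag{4.2}$$

Substitute this in (2.4). The first term on the right is at most $I(z)$, and so contributes at most $sI(z)$ to $H(s)$. An operation occupies a time $\log(1/p_k)\le(1-p_k)/p_k$. Hence the second term contributes at most

$$E\sum_j\big(V(z_j)-V(z_{j-1})\big)\le U(z).\qquad ∎$$

## §5. The Value of the Ratio Rule.

**Theorem 1.** *Let $\phi$ be nondecreasing and concave, with $\phi(0)=0$. For any number of mines and choices, any distributions of the $r_k$, and any resolution of ties, the value of the ratio rule is at least $\kappa f$.*

**Proof:** Fix a competing policy, with function $H$, and set

$$\Gamma(a)=\sup_{s>0}\frac{\max(H(s)-a,\,0)}{s},\qquad a\ge0. \tag{5.1}$$

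By Lemma 3,

$$I(z)\ge\Gamma(U(z))\quad\text{for all }z. \tag{5.2}$$

In particular $\Gamma(0)$ is finite. The function $\Gamma$ is convex, nonincreasing and lower semicontinuous, and hence continuous.

We compare the ratio rule with a deterministic process whose utility grows at the rate $\Gamma$. Let $G(t;a)$ solve

$$\frac{dG}{dt}=\Gamma(G),\qquad G(0;a)=a. \tag{5.3}$$

Since $\Gamma$ is nonincreasing, a function $M$ with $M'\ge\Gamma(M)$ and $M(0)\ge a$ satisfies $M\ge G(\cdot\,;a)$. The solution is thus unique and nondecreasing in $a$. Since $\Gamma$ is convex, a convex combination of two solutions satisfies $M'\ge\Gamma(M)$. Hence $G(t;a)$ is also convex in $a$.

It follows that

$$Y(a)=\int_0^\infty e^{-t}G(t;a)\,dt \tag{5.4}$$

is convex and nondecreasing. Denote its right derivative by $Y'$. Letting $\varepsilon\to0$ in the identity

$$Y(a)=\int_0^\varepsilon e^{-t}G(t;a)\,dt+e^{-\varepsilon}Y(G(\varepsilon;a)),$$

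we obtain

$$Y(a)-a=\Gamma(a)\,Y'(a). \tag{5.5}$$

Suppose now that the ratio rule makes choice $k$ in state $z$. Write $a=U(z)$ and $\Delta=U(zc_k)-U(z)$. By (5.2), $p_kE\Delta\ge(1-p_k)\Gamma(a)$. Using convexity and (5.5), we find

$$(1-p_k)a+p_kE\,Y(a+\Delta)\ \ge\ (1-p_k)a+p_kY(a)+(1-p_k)\Gamma(a)Y'(a)\ =\ Y(a). \tag{5.6}$$

Consider the quantity which equals $Y(U(z))$ while the machine is intact, and equals the final utility after it has broken down. By (5.6) it is a bounded submartingale under the ratio rule. Breakdown occurs with probability one, so the value of the rule is at least $Y(0)$.

Finally, write $G(t)=G(t;0)$. By (5.1) and (5.3),

$$H(s)\le G(t)+sG'(t)\qquad\text{for all } s,t\ge0. \tag{5.7}$$

Take $t=t(s)$ and apply Lemma 2 and (2.5). The competing policy has value at most $Y(0)/\kappa$. ∎

## §6. Processes Made of Blocks.

In this section and the next the utility is $\phi(a)=a$. We first find the functions for which the last step of the preceding proof is an equality.

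Define a decreasing function $\omega$, and a concave function $G_*$, by

$$\omega(s)=\exp\Big(-\int_0^s\frac{d\sigma}{v(\sigma)}\Big),\qquad G_*(0)=0,\qquad G_*'(t(s))=\omega(s). \tag{6.1}$$

Differentiation with respect to $s$ verifies the identities

$$\int_0^s\big(\omega(\sigma)-\omega(s)\big)d\sigma=G_*(t(s)),\qquad
\int_0^s\log\frac{\omega(\sigma)}{\omega(s)}\,d\sigma=t(s). \tag{6.2}$$

Let $A=\int_0^\infty e^{-s}\omega(s)\,ds$. The first identity and Lemma 2 give

$$\int_0^\infty e^{-t}G_*(t)\,dt=\kappa A. \tag{6.3}$$

**Lemma 4.** *If $b>0$, $0\le m_j\le b\,\omega(jb)$ and $\theta_j\ge0$ for $j=1,\dots,J$, then*

$$\sum_j m_j(1-e^{-\theta_j})\le G_*\Big(b\sum_j\theta_j\Big). \tag{6.4}$$

**Proof:** Write $b\sum\theta_j=t=t(s)$ and $\lambda=\omega(s)$. The function

$$\chi(a)=\max_{\theta\ge0}\big[a(1-e^{-\theta})-\lambda\theta\big]$$

is nondecreasing. It vanishes for $a\le\lambda$, and equals $a-\lambda-\lambda\log(a/\lambda)$ for $a\ge\lambda$. The left side of (6.4) is therefore at most

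$$\lambda t+b\sum_j\chi(\omega(jb))\le\lambda t+\int_0^s\chi(\omega(\sigma))\,d\sigma .$$

By (6.2), the last expression is $G_*(t)$. ∎

Given $b,m_1,\dots,m_J$, a *block process of order $N$* is a process with the following properties.

(a) The mines are divided into $J$ blocks, and block $j$ holds the total amount $m_j$.

(b) Each choice acts on a single block, removes nonrandom fractions, and has survival probability $p=(1+b/N)^{-1}$.

(c) Each block can be exhausted in at most $N$ operations.

A deterministic policy for such a process is simply a sequence of choices.

**Lemma 5.** *For each $\eta>0$ there are positive rationals $b,m_1,\dots,m_J$, a number $\beta>0$, and a positive integer $L$, with the following property. Suppose that a sequence of choices, in a block process of any order $N$, has value greater than $(\kappa+3\eta)f$. Then at some moment during its first $LN$ operations, some block has been worked $\ell$ times and has given up more than the fraction $1-e^{-\ell/N}+\beta$ of its gold.*

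**Proof:** By approximating $A$ with Riemann sums, choose rationals $b>0$ and $0<m_j\le b\,\omega(jb)$ so that

$$(1+b)A\le(1+\eta)A_0,\qquad\text{where } A_0=\sum_{j=1}^J e^{-jb}m_j .$$

Put $m=\sum m_j$ and $\beta=\eta A_0/m$, and choose $L$ so that $m(1+b)^{-L}\le\eta A_0$. Since $p^N\ge e^{-b}$, exhausting the blocks in order shows that $f\ge A_0$.

Suppose that the conclusion fails for some sequence, and let $\Lambda$ be the number of successful operations. If $\Lambda\le LN$, then Lemma 4 bounds the yield by $G_*(b\Lambda/N)+\beta m$. The event $\Lambda>LN$ has probability at most $p^{LN}\le(1+b)^{-L}$.

We may write $\Lambda=\lfloor T/\log(1+b/N)\rfloor$, where $T$ is exponential with mean 1. Then $b\Lambda/N\le(1+b)T$. By the concavity of $G_*$ and (6.3),

$$E\,G_*(b\Lambda/N)\le(1+b)\,E\,G_*(T)=(1+b)\kappa A.$$

The value of the sequence is thus at most $(1+\eta)\kappa A_0+2\eta A_0\le(\kappa+3\eta)f$. ∎

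## §7. The Constant Cannot Be Improved.

**Theorem 2.** *For every $\varepsilon>0$ there is a process (1.1), with nonrandom $r_k$ and equal $p_k$, in which the ratio rule has value at most $(\kappa+\varepsilon)f$, however ties are resolved.*

**Proof:** Apply Lemma 5 with $\eta=\varepsilon/3$. Let each block consist of $N\ge3$ mines holding equal amounts. For each mine provide a choice which empties that mine. For each block provide one further choice, which removes the fraction $1/(N-1)$ from every mine of the block.

As long as the mines of a block hold equal positive amounts, this further choice yields more than any other choice in the block, and it preserves the equality. Hence the ratio rule uses only these further choices. A block worked $\ell$ times has then given up the fraction

$$1-\Big(1-\frac1{N-1}\Big)^{\ell}.$$

For large $N$ this is less than $1-e^{-\ell/N}+\beta$ for all $\ell\le LN$. Lemma 5 gives the result. ∎

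In this example a better policy is easy to see. We now show that it can be hidden.

For processes with nonrandom $r_k$, a *polynomial-time rule* will mean a deterministic algorithm which, given rational data, lists the first $\ell$ choices of its policy in time polynomial in $\ell$ and the length of the data. The ratio rule is one.

We shall use the following theorem of Dinur and Steurer [11]. For each $\alpha>0$, it is NP-hard to approximate the size of a minimum set cover within the factor $(1-\alpha)\ln\nu$, where $\nu$ is the size of the instance.

**Theorem 3.** *Unless P = NP, there is no $\varepsilon>0$ and no polynomial-time rule whose value is at least $(\kappa+\varepsilon)f$ in every process (1.1) with nonrandom $r_k$. This holds even if the $p_k$ are equal and all $r_{ki}$ are $0$ or $1$.*

**Proof:** Suppose that there is such a rule, and apply Lemma 5 with $\eta=\varepsilon/4$. Let a family of sets cover a finite set $X$, and let $N$ be the least size of a subcover. We may treat $N$ as known, by trying every value.

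Given a nonempty subset $X'$ of $X$, form a block process as follows. Block $j$ is a copy of $X'$, each element being a mine which holds $m_j/|X'|$. For each block and each set of the family there is a choice which empties the corresponding mines.

Run the rule for $LN$ operations. By Lemma 5, the first $\ell$ sets that it uses in some block, for some $1\le\ell\le LN$, leave uncovered a fraction of $X'$ which is at most

$$e^{-\ell/N}-\beta\ \le\ e^{-\ell/N-\beta}\ \le\ e^{-(1+\beta/L)\ell/N}. \tag{7.1}$$

A block and an $\ell$ satisfying the final bound can be found in polynomial time, by minimizing the $\ell$-th root of the uncovered fraction.

Begin with $X'=X$, select these sets, and repeat with the elements still uncovered. Each round covers a new element, and at least one element remains before the last round. By (7.1), the total number of sets selected is at most

$$N\Big(\frac{\ln|X|}{1+\beta/L}+L\Big).$$

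For some fixed $\alpha>0$ and all large $|X|$, this is less than $(1-\alpha)N\ln|X|$. Instances with bounded $|X|$ can be solved exactly. Hence P = NP. ∎

## §8. The Continuous Process.

We take the equations (19.1) of [1], with $n$ mines and any finite number of choices. Choice $k$ has a breakdown rate $q_k>0$, and depletes mine $i$ at the relative rate $r_{ki}\ge0$. The choices may be mixed in proportions which vary measurably with time. We assume that every mine is worked by some choice.

Again let time be accumulated risk, so that the lifetime is exponential with mean 1. Put $a_k=r_k/q_k$, and let $K$ be the convex hull of the $a_k$. A policy is then a measurable function $w(t)\in K$. The amounts remaining and the amount mined are given by

$$u(t)=\int_0^t w(s)\,ds,\qquad y_i(t)=x_ie^{-u_i(t)},\qquad Z(t)=\sum_i\big(x_i-y_i(t)\big). \tag{8.1}$$

The value of the policy for a utility $\phi$ is

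$$\int_0^\infty e^{-t}\phi(Z(t))\,dt. \tag{8.2}$$

Set $h(y)=\max_k a_k\cdot y$. The ratio rule now reads

$$w(t)\cdot y(t)=h(y(t))\quad\text{for almost all }t. \tag{8.3}$$

Such a policy exists, by the usual theorem on upper semicontinuous differential inclusions with compact convex values. Its path $y(t)$ is unique. Indeed, two solutions of (8.3) satisfy $(y-\tilde y)\cdot(w-\tilde w)\ge0$, and so

$$\frac{d}{dt}\sum_i\big(\sqrt{y_i}-\sqrt{\tilde y_i}\big)^2
=-\tfrac12(y-\tilde y)\cdot(w-\tilde w)-\tfrac12\sum_i(w_i+\tilde w_i)\big(\sqrt{y_i}-\sqrt{\tilde y_i}\big)^2\le0 .$$

Call a policy *universal* if it maximizes $Z(t)$ for every $t$. This is the same as maximizing (8.2) for every nondecreasing $\phi$. One direction is evident; for the other, take $\phi$ to be the indicator function of an interval $[a,\infty)$.

We shall use the following consequence of the convexity of $\sum x_ie^{-u_i}$. A point $u^*$ of a convex set minimizes this sum over the set if

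$$y^*\cdot u\le y^*\cdot u^*\ \text{ for all $u$ in the set},\qquad\text{where } y_i^*=x_ie^{-u_i^*}. \tag{8.4}$$

## §9. One Utility and All Utilities.

**Theorem 4.** *Fix the initial amounts $x$. The following statements about a policy for the continuous process are equivalent.*

(a) *It obeys the ratio rule, and is optimal for at least one continuously differentiable utility with $\phi'>0$.*

(b) *It is universal.*

**Proof:** Assume (a). We vary the policy by leaving out a short piece. Let $t$ be a point at which $u'(t)=w(t)$. Follow $w$ up to time $t$, and use $w(s+\varepsilon)$ at each time $s>t$. For $s>t$, this changes $u(s)$ by

$$\big(u(s+\varepsilon)-u(s)\big)-\big(u(t+\varepsilon)-u(t)\big).$$

Divide the resulting change in (8.2) by $\varepsilon$, and let $\varepsilon\to0$. Dominated convergence and optimality give

$$\int_t^\infty e^{-s}\phi'(Z(s))\,\big(w(s)-w(t)\big)\cdot y(s)\,ds\le0. \tag{9.1}$$

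By (8.3), the integrand is nonnegative almost everywhere, and so it vanishes almost everywhere. By continuity,

$$w(t)\cdot y(s)=h(y(s))\qquad\text{for all } s>t. \tag{9.2}$$

In words, a mixture once used remains tied for the best ratio forever.

Since (9.2) holds for almost all $t$, integration over $0<t<s$ gives $u(s)\cdot y(s)=s\,h(y(s))$. Every policy has its $u(s)$ in $sK$. Hence (8.4) shows that our policy maximizes $Z(s)$.

Conversely, assume (b). Compare the policy with one which follows it up to time $t$ and then uses a choice of largest ratio. This gives

$$Z(t+\varepsilon)\ge Z(t)+\varepsilon h(y(t))+o(\varepsilon).$$

Since $Z'=w\cdot y$ almost everywhere, (8.3) follows. A universal policy is optimal for $\phi(a)=a$, so (a) holds. ∎

## §10. The Systems in Which the Rule Is Always Optimal.

The least risk at which the depletion $u\ge0$ can be achieved is

$$\gamma(u)=\min\Big\{\sum_k t_k\ :\ t_k\ge0,\ \sum_k t_ka_k\ge u\Big\}. \tag{10.1}$$

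This function is nondecreasing, subadditive, positively homogeneous and piecewise linear. We have $\gamma(u)\le t$ exactly when some point of $tK$ dominates $u$.

For a set $S$ of mines, write $\mathbf 1_S$ for its indicator vector, and put $\rho(S)=\gamma(\mathbf 1_S)$. The function $\rho$ is *submodular* if $\rho(S\cup T)+\rho(S\cap T)\le\rho(S)+\rho(T)$ for all $S,T$.

**Theorem 5.** *Assume that $\gamma$ is strictly increasing in each variable. Then the following statements are equivalent.*

(a) *For every $x\ge0$, the ratio rule maximizes the expected amount of gold.*

(b) *For every $x\ge0$, there is a universal policy.*

(c) *The function $\rho$ is submodular, and*

$$\gamma(u)=\int_0^\infty\rho\big(\{i:u_i>\theta\}\big)\,d\theta\qquad(u\ge0). \tag{10.2}$$

The right side of (10.2) is the Lovász extension of $\rho$ [14]. Statement (c) says that the given choices are equivalent to a system with one choice for each nonempty set $S$. That choice depletes all the mines of $S$ at unit rate, and its breakdown rate is $\rho(S)$.

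**Proof:** Statements (a) and (b) are equivalent by Theorem 4.

Assume (b), and fix a nonempty set $S$. On the vectors $u\ge0$ supported in $S$, write $\gamma$ as the maximum of finitely many linear forms $\xi\cdot u$, none of them superfluous. Each form agrees with $\gamma$ on a nonempty open subset of $\mathbb R^S$. By our assumption, $\xi_i>0$ for all $i\in S$.

Fix one such form, and a point $u^1$ of its open set, scaled so that $\gamma(u^1)=1$. Take $x_i=\xi_i\exp(u_i^1)$ for $i\in S$, and $x_i=0$ otherwise. For $t$ near 1, the point

$$u^t=u^1+\frac{t-1}{\xi\cdot\mathbf 1_S}\,\mathbf 1_S \tag{10.3}$$

has $\gamma(u^t)=\xi\cdot u^t=t$, and the amounts remaining there are proportional to $\xi$. By (8.4) and strict convexity, $u^t$ is the unique minimizer of $\sum x_ie^{-u_i}$ among vectors $u\geq 0$ supported in $S$ with $\gamma(u)\le t$.

A universal policy must therefore follow (10.3) in the coordinates of $S$. Its velocity lies in $K$, whence $\gamma(\mathbf 1_S)\le\xi\cdot\mathbf 1_S$. The reverse inequality is automatic. Thus all the forms take the same value $\rho(S)$ at $\mathbf 1_S$, and

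$$\gamma(u+\mu\mathbf 1_S)=\gamma(u)+\mu\rho(S)$$

for $\mu\ge0$ and $u\ge0$ supported in $S$. Induction on the support of $u$ gives (10.2). Finally,

$$\rho(S\cup T)+\rho(S\cap T)=\gamma(\mathbf 1_S+\mathbf 1_T)\le\rho(S)+\rho(T).$$

This proves (c).

Now assume (c). Discard the empty mines, and write $x(S)=\sum_{i\in S}x_i$. Starting from $S_0=\emptyset$, and continuing until all mines are included, choose $S_j\supsetneq S_{j-1}$ to maximize

$$\lambda_j=\frac{x(S_j\setminus S_{j-1})}{\rho(S_j)-\rho(S_{j-1})}. \tag{10.4}$$

Since $S_{j+1}$ was a candidate at step $j$, we have $\lambda_1\ge\lambda_2\ge\cdots>0$.

Put $B_j=S_j\setminus S_{j-1}$, and $\xi_i=x_i/\lambda_j$ for $i\in B_j$. Then $\xi(S_j)=\rho(S_j)$. For any set $S$, maximality in (10.4) and submodularity give

$$\xi(S\cap B_j)\le\rho\big(S_{j-1}\cup(S\cap B_j)\big)-\rho(S_{j-1})\le\rho(S\cap S_j)-\rho(S\cap S_{j-1}).$$

Summing over $j$, we obtain $\xi(S)\le\rho(S)$. By (10.2), $\xi\cdot u\le\gamma(u)$ for all $u\ge0$.

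For $0<\lambda\le\lambda_1$ and $i\in B_j$, set

$$u_i^\lambda=\max\big(\log(\lambda_j/\lambda),\,0\big),\qquad y_i^\lambda=x_i\exp(-u_i^\lambda).$$

The sets $\{i:u_i^\lambda>\theta\}$ are among the $S_j$, so that $\gamma(u^\lambda)=\xi\cdot u^\lambda$. Also $y^\lambda\le\lambda\xi$, with equality wherever $u_i^\lambda>0$. If $u\ge 0$ and $\gamma(u)\le\gamma(u^\lambda)$, it follows that

$$y^\lambda\cdot u\le\lambda\,\xi\cdot u\le\lambda\,\gamma(u^\lambda)=y^\lambda\cdot u^\lambda .$$

By (8.4), no policy leaves less gold at the time $t=\gamma(u^\lambda)$ than $u^\lambda$ does.

As $\lambda$ decreases to 0, this time increases from 0 to $\infty$. The velocity $du^\lambda/dt$ is piecewise constant, with values of the form $\mathbf 1_{S_j}/\rho(S_j)$. Each of these is dominated by a point of $K$. Using those points, we obtain a universal policy. ∎

Let us apply this to the three-choice problem of [1]. In the notation used there,

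$$a_1=(r_1/q_1,\,0),\qquad a_2=(0,\,r_2/q_2),\qquad a_3=(r_3,r_4)/q_3,$$

with all parameters positive. The hypothesis of Theorem 5 becomes $q_3r_1>q_1r_3$ and $q_3r_2>q_2r_4$, which is the principal case treated in that paper. Put

$$D=q_1r_2r_3+q_2r_1r_4-q_3r_1r_2 .$$

If $D\le0$, then $\gamma$ is linear. If $D>0$, its two linear pieces meet along the ray through $(r_3,r_4)$. Hence (10.2) holds exactly when $D\le0$ or $r_3=r_4$. This accounts for the special cases in §§23–24 of [1]. In all other cases there are initial amounts for which no single policy is optimal for every increasing utility.

## §11. General Remarks.

The proof of Theorem 1 uses the mines only through the commutativity of the operations, the monotonicity and boundedness of $U$, and (2.3). It therefore applies when the state is a subset of a finite set, the operations add elements, and $U$ is any nondecreasing submodular function with $U(\emptyset)=0$. In particular, greedy selection obtains the fraction $\kappa$ of the best geometrically discounted sum of marginal gains. Theorem 3 shows that this is the limit of deterministic polynomial-time methods, even for weighted coverage, unless P = NP.

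The guarantee also holds for the expected yield of the continuous process. Let $Z$ and $y$ belong to the ratio rule, and $\tilde Z,\tilde u$ to any other policy. Then

$$\tilde Z(s)\le Z(t)+y(t)\cdot\tilde u(s)\le Z(t)+sZ'(t),$$

and Lemma 2 applies. We have not determined the best constant for the continuous process, nor for the discrete process with a fixed number of mines. The examples of §7 use many mines.

The hypothesis of Theorem 5 cannot be dropped. If there is only one choice, and it depletes two mines at different positive rates, then the only policy is universal but (10.2) fails. Theorem 4 needs no such hypothesis. Thus in every continuous system, the ratio rule maximizes the expected yield from a given position if and only if some policy from that position is optimal for all nondecreasing utilities.
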